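# The Complexity of Learning Finite-to-One Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontonis, Liu and Tzamos learn a one-layer Generator $\phi(W_*z)$ in polynomial time when a constant fraction of its outputs have a unique preimage under the known activation $\phi$. We ask what happens when every output has a few preimages, and show that the answer is quasi-polynomial time.

For every constant $k$, we learn weights within total variation distance $\epsilon$ in time $\exp(\mathrm{polylog}(d/\epsilon))$ whenever $\phi$ is at most $k$-to-one and satisfies a weak Lipschitz condition. No identifiability assumption is needed. Conversely, there are explicit three-to-one activations for which no polynomial-time algorithm finds such weights unless NP = RP, even from a very warm start. Under the randomized Exponential Time Hypothesis, quasi-polynomial time is necessary.

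The algorithm rests on an interpolation theorem for the transcendental hypersurface $\sum_i u_ie^{s_i}=1$.

## 1 Introduction

### 1.1 Background and Motivation

A one-layer Generator maps a standard Gaussian $z\in\mathbb R^d$ to $\phi(W_*z)$, where $\phi:\mathbb R^d\to\mathbb R^d$ is known and $W_*$ is not. Kontonis, Liu and Tzamos [KLT20] train it as a GAN in polynomial time, provided that $\phi$ is *partially invertible*. Their Discriminator keeps the outputs that have a single preimage and inverts them, so it sees a truncated Gaussian.

One absolute-value neuron leaves this Discriminator with no data, since almost every output then has two preimages. Yet that neuron destroys only one bit per sample. This suggests the following question.

*How hard is it to learn a Generator whose activation is $k$-to-one, for a constant $k$?*

The difficulty is computational. For bounded weights, hypothesis selection over a net needs only $\tilde O(d^2/\epsilon^2)$ samples, but it takes exponential time. The likelihood is no longer concave, and many different covariances may fit the data.

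### 1.2 Our Contribution

**Model.** Let $p(W,\phi)$ be the law of $\phi(Wz)$, let $\Sigma_*=W_*W_*^T$, and let $\gamma$ be the standard Gaussian. We keep the initialization assumption of [KLT20].

**Assumption 1.** $\max(\|\Sigma_*-I\|_F,\|\Sigma_*^{-1}-I\|_F)\le c$ for a constant $c\ge1$.

The *fiber* of $x$ is $F(x)=\phi^{-1}(\phi(x))$.

**Definition 1.** A Borel activation is *$k$-to-one* if every fiber has at most $k$ points. It is *$L$-stable* if there is a set $G$ with $\gamma(G)\ge1/L$ such that:

- the fibers of points of $G$ lie in the ball of radius $L$;
- if $x,x'\in G$ and $\|x-x'\|\le1/L$, then each point of $F(x')$ is within $L\|x-x'\|$ of $F(x)$.

An example is a bi-Lipschitz invertible network, followed by absolute values on $\log_2k$ neurons, followed by any injective map.

The learner has an oracle that evaluates $\phi$. Given an output $y$, the oracle also returns its preimages $x_i$ and their conditional probabilities $w_i$ under $\gamma$. For piecewise smooth $\phi$ these are $w_i\propto\gamma(x_i)/|\det\nabla\phi(x_i)|$.

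**Theorem 1.** *Fix $k$ and $c$. Let $\phi$ be $k$-to-one and $L$-stable, and let Assumption 1 hold. Algorithm 1 uses*
$$\exp\big(O(\log^{C_k}(dL/\epsilon))\big)$$
*samples, oracle calls and operations on real numbers. With probability 99% it outputs $W$ with $d_{TV}(p(W,\phi),p(W_*,\phi))\le\epsilon$.*

The algorithm first builds a list of quasi-polynomial size that contains an approximation of $\Sigma_*$ itself. In particular, only quasi-polynomially many $\epsilon$-separated covariances satisfying Assumption 1 can give the same output distribution.

The running time cannot be made polynomial.

**Theorem 2.** *There is an explicit family of three-to-one, $\mathrm{poly}(d)$-stable activations, with polynomial-time oracles, for which the following holds. Consider the task of Theorem 1 with $\epsilon=1/d$ and the promise $\|\Sigma_*-I\|_F\le d^{-1/3}$.*

1. *No algorithm solves it in time $\mathrm{poly}(d)$, unless NP = RP.*
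2. *No algorithm solves it in time $d^{o(\sqrt{\log d/\log\log d})}$, unless the randomized Exponential Time Hypothesis (ETH) fails.*

In Theorem 2, algorithms are randomized Turing machines that receive a description of $\phi$ and read samples to any precision. The theorem applies to every Discriminator and every training rule. The hard activations equal the identity on a set of mass about $1/3$. So the invertibility condition of [KLT20] cannot be weakened to injectivity on a set of constant mass.

The exponents in our two bounds do not match, and the lower bound concerns learners that output weights, as a GAN does. We leave open whether $k=2$ admits polynomial time, and whether stability can be dropped.

### 1.3 Related Work

Besides [KLT20], one-layer Generators have been learned for ReLUs [WDS19] and for certain other coordinatewise activations [LLDD20]. With an unknown hidden layer, there are statistical query lower bounds [CLL22]. Finite-to-one layers are used in generative modeling to make normalizing flows more expressive [NJH+20].

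The closest line of work is Gaussian estimation from coarse data, where one sees only the cell of a partition that contains the sample. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT21] prove that fitting the mean is NP-hard, using cells such as slabs, ellipsoids and their complements. Theorem 2 needs only cells of three points. The positive results of [FKKT21, KMZ+26] concern the mean. They require convex cells and *information preservation*, meaning that distant parameters give distant observations. Theorem 1 concerns the covariance and requires neither.

Several of our ingredients have precedents:

- Fitting squared Hermite expansions goes back to [GN87]. A semidefinite version is used for Gaussian mixtures in [PSD26].
- Finding auxiliary polynomials on transcendental sets by counting dimensions is the method of [BP89, PW06].
- Diakonikolas and Kane [DK20] turn a small space of moment tensors into a quasi-polynomial list of parameters. We obtain only symmetrized powers of a matrix, so we use random contractions instead, in the spirit of [MSS16].
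- Our lower bound couples three identically distributed vectors so that they sum to zero, as in complete mixability [WW11].

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients. A homogeneous polynomial is identified with its symmetric coefficient tensor. $\mathcal N(W)$ is the centered Gaussian with covariance $WW^T$, and $\mathcal N(E;W)$ is its mass on $E$.

In the upper bound, hidden constants depend on $c$ and $k$, and we assume that $\epsilon$ is small. Put $\Lambda=\log(dL/\epsilon)$. We write QP for any quantity bounded by $\exp(O(\Lambda^{O_k(1)}))$.

The density of $\mathcal N(W_*)$ with respect to $\gamma$ is $r=e^q$, where
$$q(x)=x^TA_*x+b_*,\qquad A_*=\tfrac12(I-\Sigma_*^{-1}),\qquad b_*=-\tfrac12\log\det\Sigma_*.$$
If $\sigma_i$ are the eigenvalues of $\Sigma_*$, then $\mathbb E_\gamma r^p=\prod_i\sigma_i^{(1-p)/2}(1+(1-p)(\sigma_i-1))^{-1/2}$. Under Assumption 1 this is $O(1)$ for $-\frac1{2c}\le p\le1+\frac1{2c}$. Hence $\mathbb E_\gamma[rq^2]=O(1)$, and Hölder's inequality gives
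$$\gamma(E)=O\big(\mathcal N(E;W_*)^{1/(2c+1)}\big).\tag{1}$$

We use five published results.

- **Anti-concentration** [CW01]. Under any Gaussian, a nonzero polynomial $f$ of degree at most $n$ satisfies $\Pr[|f|\le\delta\|f\|_{L^2}]=O(n\delta^{1/n})$.
- **Bombieri's inequality** [BBEM90]. Homogeneous polynomials of degrees $m,n$ satisfy $\|fg\|^2\ge\frac{m!\,n!}{(m+n)!}\|f\|^2\|g\|^2$.
- **Hypothesis selection** [DL01]. Suppose we can sample and evaluate $N$ densities, one of which is $\epsilon$-close to the target. Then $O(\log N/\epsilon^2)$ samples and $\mathrm{poly}(N/\epsilon)$ calls find one that is $O(\epsilon)$-close, with probability 99.9%.
- **Multiplicity bound** [Gab95]. Let $f_1,\dots,f_k$ be polynomials of degree at most $D$ in $(s_1,\dots,s_k,e^{s_1},\dots,e^{s_k})$. Every isolated common zero in $\mathbb C^k$ has multiplicity at most $(2D)^{O_k(1)}$.
- **Minimum on a simplex** [JP10]. Let $f\in\mathbb Z[X_1,\dots,X_k]$ have degree $n$ and $b$-bit coefficients. If $f>0$ on the standard simplex, then its minimum there is at least $2^{-(b+1)n^{k+1}}n^{-(k+1)n^{k+1}}$.

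## 3 Technical Overview

### 3.1 Discriminator Design

The density of the target with respect to $p(I,\phi)$ is
$$R(y)=\sum_iw_ie^{q(x_i)},\tag{2}$$
and the optimal Discriminator between the two is $R/(1+R)$. For $k=1$ its logit is linear in $(A_*,b_*)$. For $k\ge2$ it is not, so we overparametrize.

Let $\mathbf h(x)$ list the orthonormal Hermite polynomials up to some degree. For $X\succeq0$ of trace one and a small $\delta>0$, set
$$r_X=\delta+(1-\delta)\,\mathbf h^TX\mathbf h,\qquad R_X(y)=\sum_iw_ir_X(x_i).$$
Training $X$ is a convex problem and gives an accurate estimate $\hat R$. However, $r_X$ may be far from every Gaussian density. The main work is to extract weights from $\hat R$.

> **Algorithm 1.** Let $j=\mathrm{poly}(\Lambda)$ be as in Section 4.2, and let $\theta=1/(128j)$.
>
> Perform QP independent runs. Each starts at $A=0$ and repeats these steps $O(j^2\Lambda)$ times:
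>
> 1. Train a fresh Discriminator $\hat R$ (Proposition 3).
> 2. Compute a subspace $U$ from $\hat R$ and $A$ (Proposition 4).
> 3. Round a random member of an orthonormal basis of $U$ to a matrix (Lemma 2). Symmetrize and normalize it to get $H$.
> 4. Pick a random power of two $\rho'\in[\epsilon/2,c]$ and set $A\leftarrow A+\theta\rho'H$.
>
> Run hypothesis selection on $W=(I-2A)^{-1/2}$, over all iterates with $I-2A\succ0$. A run in which a step is undefined is stopped there.

### 3.2 Roadmap of the Proof

By (2), the $k$ numbers $q(x_i)$ lie on a known hypersurface. This hypersurface is transcendental, which makes polynomials unusually expressive on it. Near a given point, $q(x_1)^j$ agrees to order $20j$ with a polynomial of degree only $O(j^{1-1/C})$ in all $k$ numbers. Stability lets us confine these numbers to a tiny neighborhood, whose location we can afford to guess.

Each $q(x_i)$ is linear in the unknown parameters. So $q^j$ lies near a known subspace of dimension $d^{O(j^{1-1/C})}$, which is at most $2^j$ for a polylogarithmic $j$. Some basis vector of such a small subspace correlates with $q^j$, and it can be rounded to a direction of progress.

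For the lower bound, we encode graph colorings by small vectors $\mu$ whose monomials are, to high accuracy, affine functions of $\mu$. On these vectors, the Gaussian density is nearly affine in $\mu$. We group latent points into triples on which the linear part cancels. The data can then be simulated without knowing a coloring, although any weights that fit the data reveal one.

## 4 Learning in Quasi-Polynomial Time

### 4.1 Training the Discriminator

**Proposition 3 (Discriminator Training).** *For $\eta\in(0,1/2)$, projected SGD computes in time $d^{O(\log(1/\eta))}$ a function $\hat R>0$ with $\mathbb E|\hat R(y)-R(y)|\le\eta$. The expectation is over the training and an independent $y\sim p(I,\phi)$.*

The proof is in Appendix A.

### 4.2 Training the Generator

The next lemma, proved in Appendix B.1, is our main structural tool.

**Lemma 1 (Interpolation).** *For every $k$ there is $C\ge2$ with the following property. Let $M\ge2$ and $0<\tau\le1/2$. Let $u$ be a probability vector with at most $k$ entries, each at least $\tau$. For every real polynomial $f(s)$ of degree at most $M$, one can compute with $M^{O_k(1)}$ operations a real polynomial $P$ of degree at most $CM^{1-1/C}$ such that*
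$$|P(s)-f(s)|\le|f|_1\,\tau^{-M^C}\,t^M$$
*whenever $\|s\|_\infty\le t\le\tau/16$ and $|\sum_iu_ie^{s_i}-1|\le t^M$.*

Fix $j=\lceil(C'\Lambda)^C\rceil$, $M=20j$ and $D=CM^{1-1/C}$. We take $C'$ large enough that $(d^2+2)^D\le2^j$.

**Proposition 4 (A Small Subspace).** *Given a symmetric $A$ with $\|A\|\le c$, one can compute in time QP a subspace $U$ of symmetric tensors of order $2j$, with $\dim U\le2^j$. With probability at least $1/\mathrm{QP}$, the tensor $(x^T(A_*-A)x)^j$ is within $(\epsilon/(4j))^j$ of $U$.*

*Proof.* For a large constant $C''$, define the scales
$$\tau_0=\Big(\frac{\epsilon}{dLj}\Big)^{C''},\qquad t_l=\tau_l^{M^C},\qquad\tau_{l+1}=t_l^M/8\qquad(0\le l<k).$$
All of them are at least $1/\mathrm{QP}$.

**Sampling.** Pick $l$ at random and write $\tau=\tau_l$, $t=t_l$. Draw $x^0\sim\gamma$. For each $z\in F(x^0)$, draw a guess $\beta(z)$ uniformly from $[-1/t,1/t]$. Then draw $N$ points from the local Gaussian $\gamma_{x^0}$, which has mean $\sqrt{1-t^4}\,x^0$ and covariance $t^4I$. Each point has marginal law $\gamma$.

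For a drawn point $x$, list its fiber as $x_1=x,x_2,\dots$. Let $\beta_i$ be the guess at the point of $F(x^0)$ nearest to $x_i$. Put $R_0=\sum_iw_ie^{\beta_i}$ and $u_i=w_ie^{\beta_i}/R_0$. *Accept* $x$ if:

- every $x_i$ is within $t^{3/2}$ of $F(x^0)$;
- $u_1>\tau$, and no $u_i$ lies in $[t^M,\tau]$.

If $x^0\in G$, then $|q|\le1/\tau_0$ on $F(x^0)$. So with probability at least $(t^2/2)^k$, every guess is within $t/2$ of $q(z)$. In that case we call the guesses *correct*. The first acceptance condition then gives $|q(x_i)-\beta_i|\le t$.

**Many points are accepted.** Let $u_i^*=w_ie^{q(x_i)}/R$ be the true posterior weights. Under $\mathcal N(W_*)$, the event $u_1^*\le2\tau_0$ has probability at most $2k\tau_0$. By (1), its mass under $\gamma$ is at most $1/(2L)$.

The $k$ intervals $[t_l^M/2,2\tau_l]$ are disjoint, so the at most $k-1$ other weights miss one of them. Let $G_l$ consist of the $x\in G$ with $u_1^*>2\tau_0$ and no weight in the $l$-th interval. For some $l$ we have $\gamma(G_l)\ge\alpha:=1/(2kL)$. Suppose this $l$ was picked.

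The Gaussian noise operator is positive semidefinite and fixes constants, so $\Pr[x^0,x\in G_l]\ge\alpha^2$. By Markov's inequality, $\|x-x^0\|>t^2/\tau_0$ has probability at most $2d\tau_0^2\le\alpha^2/2$. Suppose both points lie in $G_l$, are within $t^2/\tau_0$ of each other, and the guesses are correct. Stability gives the first acceptance condition, and $u_i/u_i^*\in[e^{-2t},e^{2t}]$ gives the second.

Thus, with probability at least $\alpha^2/4$, we have $x^0\in G$ and correct guesses accept a set of $\gamma_{x^0}$-mass at least $\alpha^2/4$. Condition on such an $x^0$ and on correct guesses.

**The accepted points determine a polynomial.** The sets $\{|g|\le1\}$ with $\deg g\le2j$ have VC dimension $O((d+1)^{2j})$. Take $N=O((d+1)^{2j}/\alpha^4)\le t^{-2j}$. With probability at least $1/2$, all these sets and the accepted set have empirical frequency within $\alpha^2/16$ of their mass.

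If $|g|\le1$ on the accepted points, then $\gamma_{x^0}(|g|\le1)\ge\alpha^2/8$. Anti-concentration gives $\|g\|_{L^2(\gamma_{x^0})}\le O(j/\alpha^2)^{2j}\le t^{-2j}$. By Hermite orthogonality, the degree-$2j$ part of $g$ has norm at most $t^{-4j}\|g\|_{L^2(\gamma_{x^0})}$.

Let $\Gamma$ send a vector of values at the accepted points to the degree-$2j$ part of its least-squares polynomial fit. We have shown that $\Gamma$ has operator norm at most $t^{-6j}$.

**The Discriminator is accurate.** By (1) and Markov's inequality, each drawn point satisfies
$$\Pr\big[|\log(\hat R/R)|>t^M\big]\le\Pr[R<\sqrt\eta]+2\sqrt\eta\,t^{-M}\le O(\eta^{1/(4c+2)})+2\sqrt\eta\,t^{-M}.$$
These probabilities are unconditional. The events assumed so far have joint probability $1/\mathrm{QP}$. For a small enough $\eta=1/\mathrm{QP}$, we lose at most half of it by also requiring $|\log(\hat R/R)|\le t^M$ at all $N$ points.

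**The subspace.** For an accepted $x$, put $s_i=q(x_i)-\beta_i-\log(\hat R/R_0)$. Then $|s_i|\le3t$ and $\sum_iu_ie^{s_i}=R/\hat R$. Discard the indices with $u_i<t^M$ and renormalize $u$. Index 1 remains, all remaining weights exceed $\tau$, and
$$\Big|\sum_iu_ie^{s_i}-1\Big|=O(t^M)\le(3t)^M.$$

Let $g(x)=(q(x)-x^TAx)^j$. This equals $(s_1+c_x)^j$ for a known number $c_x$ with $1+|c_x|\le1/t$. Lemma 1 gives a known polynomial $P_x$ of degree at most $D$ with
$$|P_x(s)-g(x)|\le t^{-j-1}(3t)^M.$$

Each $s_i$ is a known affine function of $(A_*,b_*)$. So the vector $(P_x(s))_x$ lies in the column space of a known matrix with at most $(d^2+2)^D\le2^j$ columns, one for each monomial. Let $U$ be the image of this space under $\Gamma$.

The degree-$2j$ part of $g$ is $(x^T(A_*-A)x)^j$. Its distance from $U$ is at most
$$t^{-6j}\sqrt N\,t^{-j-1}(3t)^{20j}\le t^j\le(\epsilon/(4j))^j.\qquad\blacksquare$$

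The next lemma, proved in Appendix B.2, turns the subspace into a direction.

**Lemma 2 (Rounding).** *Let $v\in(\mathbb R^n)^{\otimes j}$ and $a\in\mathbb R^n$ have unit norm, with $|\langle v,a^{\otimes j}\rangle|\ge\delta^j$. Given only $v$, one can sample in time $n^{O(j)}$ a unit vector $b$ that satisfies $\langle a,b\rangle\ge\delta/32$ with probability $\exp(-O(j/\delta^2))$.*

#### Proof of Theorem 1

Consider an iterate with $\rho=\|A_*-A\|\in[\epsilon,c/2]$, and put $a=(A_*-A)/\rho$. By Bombieri's inequality, $S=(x^Tax)^j$ has norm at least $(2j)^{-j}$. If Proposition 4 succeeds, then $S$ is within $(4j)^{-j}\le\|S\|/2$ of $U$. Hence some basis vector $v$ of $U$ satisfies
$$|\langle v,a^{\otimes j}\rangle|=|\langle v,S\rangle|\ge2^{-j/2}\tfrac{\sqrt3}{2}(2j)^{-j}\ge(4j)^{-j}.$$
The equality holds because $v$ is symmetric.

Apply Lemma 2 with $n=d^2$. With probability $1/\mathrm{QP}$ we get $\langle a,H\rangle\ge\theta$ and $\rho'\in[\rho/2,\rho]$. The new squared distance to $A_*$ is then at most
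$$\rho^2-2\theta^2\rho\rho'+\theta^2\rho'^2\le(1-\tfrac34\theta^2)\rho^2.$$

Initially $\rho\le c/2$, so $O(j^2\Lambda)$ consecutive successes reach $\rho\le\epsilon$. This has probability $1/\mathrm{QP}$, and therefore some run achieves it with probability 99.9%. By Pinsker's inequality and data processing, the corresponding Generator is $O(\epsilon)$-close to the target.

Every candidate can be sampled, and its density can be evaluated as in (2). Hypothesis selection and a rescaling of $\epsilon$ finish the proof. ∎

## 5 Hardness for Three-to-One Activations

Notation in this section and Appendix C is local to them.

### 5.1 Activation Design

Given a graph on $n$ vertices, introduce three variables $t_a$ per vertex, one for each color. Impose:

- $t_a^2=t_a$ for every variable;
- $t_at_b=t_a+t_b+t_e-1$ for the three variables $a,b,e$ of each vertex;
- $t_at_b=0$ when $a,b$ give the same color to adjacent vertices.

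A proper 3-coloring solves this system. Conversely, a solution gives each vertex a nonempty set of colors that none of its neighbors uses. Each equation has the form $t_at_b=L_{ab}(t)$ with $L_{ab}$ affine, and no left side is repeated.

**Parameters.** Let $n$ be large and $13\le K\le n$. Index $m$ coordinates by the multisets $S$ of variables with $1\le|S|\le K$. The letter $B$ denotes bounds of the form $m^{O(K)}$, which may change from line to line. Set
$$\lambda=m^{-C_0K},\qquad\kappa=\lambda^4,\qquad\epsilon=1/d=\kappa^3.$$
The integer constant $C_0$ is chosen last, so that $B\lambda\ll1$ for every $B$ below. Gaussian tails beyond radius $m$ in dimension $2m+1$ are $e^{-\Omega(m^2)}\ll\lambda^{2K}$, and we absorb them into the error terms.

**Hard targets.** Split a latent vector as $(\zeta,x,\xi,\text{rest})$, with $\zeta\in\mathbb R$ and $x,\xi\in\mathbb R^m$. For a solution $t$, let
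$$\mu(t)_S=\kappa\lambda^{|S|}\prod_{a\in S}t_a.$$
Let $W_t$ add $\zeta\mu(t)$ to $x$ and fix the other coordinates. Then $\|W_tW_t^T-I\|\le\kappa=d^{-1/3}$. With $\mu=\mu(t)$, the density of $\mathcal N(W_t)$ with respect to $\gamma$ is
$$p_\mu=\sum_\alpha\zeta^{|\alpha|}\mu^\alpha He_\alpha(x)/\alpha!,$$
where $He_\alpha$ are the monic Hermite polynomials.

**An affine surrogate.** A multi-index $\alpha\ne0$ is a collection of multisets. Let $S(\alpha)$ be their multiset sum. Define affine functions by $\ell_0=1$ and
$$\ell_\alpha(\mu)=\begin{cases}\kappa^{|\alpha|-1}\mu_{S(\alpha)}&\text{if }|S(\alpha)|\le K,\\0&\text{otherwise.}\end{cases}$$
We make one exception for each equation $t_at_b=L_{ab}(t)$. When $\mu^\alpha=\mu_{\{a\}}\mu_{\{b\}}$, we instead put $\ell_\alpha(\mu)=(\kappa\lambda)^2L_{ab}(\hat t)$, where $\hat t_a=\mu_{\{a\}}/(\kappa\lambda)$.

Replacing $\mu^\alpha$ by $\ell_\alpha(\mu)$ in $p_\mu$ gives
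$$\tilde p_\mu=g_0(\zeta,x)+\zeta\langle\mu,g(\zeta,x)\rangle.$$
Here $g_0=1+O(\kappa^2)$ and $g=x+O(\kappa)$ are polynomials with $\mathbb E_xg_0=1$ and $\mathbb E_xg=0$.

Let $\omega$ rotate $Z=(X,Y)\in\mathbb R^{2m}$ by multiplying $X+iY$ by $e^{2\pi i/3}$. The next lemma is proved in Appendix C.

**Lemma 3 (Cancelling Triples).** *One can construct in time $\mathrm{poly}(d)$ piecewise polynomial diffeomorphisms $\Psi_\zeta$ of $\mathbb R^{2m}$ with two properties.*

1. *$\Psi_\zeta(Z)-Z$ vanishes for $\|(\zeta,Z)\|\ge2m$. It and its gradient in $(\zeta,Z)$ are bounded by $B\kappa$.*
2. *Let $\Pi(\zeta,x,y)$ consist of $\zeta$ and the $\omega$-orbit of $\Psi_\zeta^{-1}(x,y)$. For $\|\mu\|\le m$, the signed measure $\Pi_\#((\tilde p_\mu-g_0)\gamma)$ has total variation norm at most $\lambda^{K+1}$.*

**The activation.** We read $y$ from the low-order digits of $\xi$, so that the learner cannot influence its law. Cut each axis of $\xi$ into cells of length $\epsilon$. Let $y_i$ be the standard normal quantile of the conditional Gaussian distribution function of $\xi_i$ in its cell. Off the cell walls, $\xi$ corresponds bijectively to its cell and $y$. Under $\gamma$, the vector $y$ is standard Gaussian and independent of the cell.

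Let $\Theta$ apply $\Psi_\zeta\omega\Psi_\zeta^{-1}$ to $(x,y)$, fixing $\zeta$, the cell and the remaining coordinates. It has order three. Define $\phi(z)$ as the member of $\{z,\Theta z,\Theta^2z\}$ for which $\arg(X_1+iY_1)\in[0,2\pi/3)$, where $(X,Y)=\Psi_\zeta^{-1}(x,y)$. On the null set where this is undefined, put $\phi(z)=z$.

Thus $\phi$ is three-to-one. Its output carries the same information as $\Pi$, the cell and the remaining coordinates together.

The inverse $\Psi_\zeta^{-1}$ is computed by a contraction, and the weights are proportional to $\gamma(\Psi_\zeta(\omega^iZ))\det\nabla\Psi_\zeta(\omega^iZ)$. So the oracle runs in time polynomial in $d$ and the number of bits requested. Near a discontinuity, it answers for a point within the requested precision of the query.

For stability, take $G=\{\|z\|\le d,\ \|y\|_\infty\le2\sqrt{\log m}\}$, which has mass at least $1/2$. Its points are $1/\mathrm{poly}(d)$ away from the walls. Within each cell, $\xi\mapsto y$ is $\mathrm{poly}(d)$-Lipschitz on $G$, and $y\mapsto\xi$ is $O(1)$-Lipschitz. By Lemma 3(1), $\phi$ is $\mathrm{poly}(d)$-stable.

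### 5.2 Simulating and Decoding

Let $\nu$ be the law on $\mathbb R^d$ proportional to $g_0\gamma$ restricted to $\|(\zeta,x)\|\le m$. There $|g_0-1|\le B\kappa^2$, so $\nu$ can be sampled by rejection without knowing a coloring.

**Lemma 4 (Simulation).** *For every solution $t$, $d_{TV}(p(W_t,\phi),\phi_\#\nu)\le\lambda^K=d^{-K/12}$.*

*Proof.* At $\mu=\mu(t)$, we have $\mu^\alpha=\ell_\alpha(\mu)$ whenever $|S(\alpha)|\le K$. Otherwise $\ell_\alpha=0$ and $|\mu^\alpha|\le\kappa^{|\alpha|}\lambda^{K+1}$. Therefore
$$\|p_\mu-\tilde p_\mu\|_{L^2(\gamma)}^2\le\lambda^{2K+2}\,\mathbb E\,e^{m\kappa^2\zeta^2}\le2\lambda^{2K+2}.$$
Now apply Lemma 3(2). ∎

**Lemma 5 (Decoding).** *Let $W$ be any matrix with $d_{TV}(p(W,\phi),\phi_\#\nu)\le2\epsilon$. Let $\mu$ be the regression coefficient of $x$ on $\zeta$ under $\mathcal N(W)$. Then rounding the numbers $\mu_{\{a\}}/(\kappa\lambda)$ gives a solution of the system.*

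*Proof.* By Lemma 3(1), $\Theta$ changes Gaussian masses by a factor $1\pm B\kappa$. So every set $E$ satisfies
$$\mathcal N(E;W)\le\nu(\phi^{-1}(\phi(E)))+2\epsilon\le4\gamma(E)+2\epsilon.$$
Apply this to $\{|\langle v,z\rangle|\le0.1\}$ and $\{|\langle v,z\rangle|\ge3\}$ for unit vectors $v$. It shows that all eigenvalues of $WW^T$ are between two positive absolute constants. In particular, $\|\mu\|=O(1)$.

As $\xi$ moves within a cell, the log-density of $(\zeta,x,\xi)$ relative to $\gamma$ therefore changes by at most $B\epsilon(1+\|(\zeta,x,\xi)\|)$. Also, $\zeta$ is visible in the output, so its law is $O(\epsilon)$-close to standard. Hence $(\zeta,x,y)$ is within $B\epsilon$ of a law $Q$ of the following form. The variable $\zeta$ is standard, $x$ given $\zeta$ is Gaussian with mean $\zeta\mu$ and covariance $I+V$, and $y$ is standard and independent of both.

Put $\Delta=Q-\tilde p_\mu\gamma$. The hypothesis and Lemma 3(2) give $\|\Pi_\#\Delta\|_1\le B\epsilon$. Comparing both terms of $\Delta$ with $(1+\zeta\langle\mu,x\rangle)\gamma$ gives
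$$\|\Delta\|_1\le B(\|V\|+\|\mu\|^2+\kappa^2).$$

For $i\in\{0,1\}$, consider $\zeta^{2i}(XX^T+YY^T-2I)$, restricted to $\|(\zeta,Z)\|\le m$. It is a function of $\Pi$ bounded by $B$, so its integral against $\Delta$ has norm at most $B\epsilon$. On this ball it differs from $\zeta^{2i}(xx^T+yy^T-2I)$ by at most $B\kappa$.

Let $H$ be the symmetric matrix with entries $\mu^\alpha-\ell_\alpha(\mu)$ for $|\alpha|=2$. By Hermite orthogonality, the integrals of $\zeta^{2i}(xx^T+yy^T-2I)$ against $\Delta$ are $H+V$ and $3H+V$. Therefore
$$\|H\|+\|V\|\le B\kappa^3+B\kappa(\|V\|+\|\mu\|^2+\kappa^2).$$
Absorbing $\|V\|$ into the left side gives $\|H\|\le B(\kappa^3+\kappa\|\mu\|^2)$. The definition of $H$ also gives
$$\|\mu\|^2\le\|H\|+B(\kappa\|\mu\|+\kappa^2).$$
Together these imply $\|\mu\|\le B\kappa$ and $\|H\|\le B\kappa^3$.

So $\hat t$ satisfies every equation up to $B\kappa^3/(\kappa\lambda)^2=B\lambda^2\ll1$. It is close to a Boolean vector, which satisfies the equations exactly because they have integer coefficients. ∎

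#### Proof of Theorem 2

Run a learner for at most $d^{K/13}$ steps on samples from $\phi_\#\nu$. Decode its output and check the resulting coloring. If the graph is 3-colorable, Lemma 4 shows that the whole sample is within $o(1)$ of a sample from some $p(W_t,\phi)$. By Lemma 5, we then find a coloring with probability $0.99-o(1)$.

We have $d=n^{O(K^2)}$. If the learner runs in polynomial time, a large constant $K$ puts 3-colorability in RP.

For the second claim, take $K=\lceil n^{1/4}\rceil$. Then $\sqrt{\log d/\log\log d}=O(K)$, so the learner stops within the limit. The total time is $\exp(O(K^3\log n))=2^{o(n)}$. Randomized ETH excludes this for 3-colorability [IPZ01]. ∎

## References

- [BBEM90] B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. *J. Number Theory*, 1990.
- [BP89] E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 1989.
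- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [FKKT21] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. arXiv:2108.09805.
- [Gab95] A. Gabrielov. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. *Selecta Math.*, 1995.
- [GN87] A. R. Gallant, D. Nychka. Semi-nonparametric maximum likelihood estimation. *Econometrica*, 1987.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
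- [JP10] G. Jeronimo, D. Perrucci. On the minimum of a positive polynomial over the standard simplex. arXiv:0906.4377.
- [KLT20] V. Kontonis, S. Liu, C. Tzamos. Convergence and sample complexity of SGD in GANs. arXiv:2012.00732.
- [KMZ+26] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.
- [LLDD20] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [NJH+20] D. Nielsen, P. Jaini, E. Hoogeboom, O. Winther, M. Welling. SurVAE flows. NeurIPS 2020.
- [PSD26] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
- [PW06] J. Pila, A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.
- [WDS19] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812.
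- [WW11] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 2011.

## Appendix A: Training the Discriminator

### Proof of Proposition 3

Let $\beta_i=(\sigma_i-1)/(\sigma_i+1)$, and let $f_n$ be the degree-$n$ Hermite component of $\sqrt r$. Expanding each coordinate in the eigenbasis of $\Sigma_*$ gives
$$\sum_nz^n\|f_n\|_{L^2(\gamma)}^2=\prod_i\Big(\frac{1-\beta_i^2}{1-z^2\beta_i^2}\Big)^{1/2}.$$
We have $|\beta_i|\le c/(c+2)$ and $\sum_i\beta_i^2\le c^2$, so the product is $O(1)$ at $z=1+1/c$. Truncate $\sqrt r$ at degree $n=O(\log(1/\delta))$ and normalize. This gives a rank-one $X$ with $\|r-r_X\|_{L^1}=O(\delta)$.

Use data processing, the inequality $a\log a\le(a-1)(1+\log a)$ for $a\ge1$, and Cauchy–Schwarz:
$$\mathrm{KL}(R\,\|\,R_X)\le\mathbb E_\gamma\big[(r-r_X)_+\,(1+|q|+\log(1/\delta))\big]=O\big(\sqrt\delta\log(1/\delta)\big).$$

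The left side is convex in $X$. A target sample gives an unbiased gradient of norm at most $\delta^{-1}\sum_iw_i\|\mathbf h(x_i)\|^2$. Its second moment is $\delta^{-2}d^{O(n)}$. This follows from Hölder's inequality with exponent $1+1/(2c)$, conditional Jensen, and Gaussian hypercontractivity.

So averaged projected SGD reaches expected suboptimality $\delta$ in time $d^{O(n)}$. Take $\delta$ to be a small constant times $\eta^5$ and apply Pinsker's inequality. ∎

## Appendix B: Training the Generator

### B.1 Proof of Lemma 1

We may assume that $u$ has exactly $k\ge2$ entries, since for one entry $P=f(0)$ works. Let
$$Z=\Big\{s\in\mathbb C^k:\sum_iu_ie^{s_i}=1\Big\}.$$
Let $\mathcal O$ be the ring of holomorphic germs on $Z$ at $0$, with maximal ideal $\mathfrak m$.

**Step 1: $Z$ contains no algebraic curve through $0$.** On an irreducible algebraic curve, exponentials of rational functions with pairwise nonconstant differences are linearly independent over the function field. Indeed, take a shortest relation, divide by its first term and differentiate. Minimality forces $e^g$ to be rational for one of the differences $g$. This is impossible at a pole of $g$.

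Suppose an irreducible curve through $0$ lies in $Z$. Group $0,s_1,\dots,s_k$ by equality on the curve. They all vanish at $0$, so differences between groups are nonconstant. Hence the weights $u_i$ sum to zero in each group that does not contain the function $0$. The weights are positive, so there is no such group. Then every $s_i$ vanishes on the curve, a contradiction.

Now let $Y\subseteq Z$ be an irreducible germ at $0$ of dimension $p\ge1$. Its Zariski closure has dimension at least $p+1$. Otherwise the closure would lie in $Z$ by analytic continuation, and would contain a curve through $0$. So polynomials of degree at most $n$ span a space of dimension at least $n^{p+1}/k!$ on $Y$.

**Step 2: auxiliary polynomials.** Fix an integer $T\ge2$. We construct polynomials $P_1,\dots,P_{k-1}$ with $\deg P_i\le D_i\le T^{O_k(1)}$. Writing $J_i=(P_1,\dots,P_i)\subseteq\mathcal O$ and $J_0=0$, we require:

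- the zero set of $J_i$ has pure dimension $k-1-i$;
- $P_i\in\mathfrak m^{TD_i}+J_{i-1}$.

Suppose $J_i$ is constructed, and let $p=k-1-i$. Adding $p$ generic linear forms to $J_i$ isolates the origin. By the multiplicity bound, the quotient of $\mathcal O$ by the resulting ideal has dimension $e_i\le T^{O_k(1)}$. Multiply a basis of this quotient by the monomials of degree less than $N$ in the $p$ forms. These products span $\mathcal O/(J_i+\mathfrak m^N)$, which therefore has dimension at most $e_iN^p$.

If $p\ge1$, take $n=D_{i+1}=k!\,e_iT^p+1$. Among polynomials of degree at most $n$, those in $J_i+\mathfrak m^{Tn}$ form a subspace of codimension at most
$$e_i(Tn)^p<n^{p+1}/k!.$$
By Step 1, this subspace does not vanish identically on any component of the zero set of $J_i$. A generic member serves as $P_{i+1}$.

**Step 3: division.** We claim that every $h\in\mathcal O$ is congruent, modulo $J_i+\mathfrak m^M$, to a polynomial of degree at most $e_{k-1}+(k-1-i)M/T$.

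For $i=k-1$, a Taylor polynomial works, because $\mathfrak m^{e_{k-1}}\subseteq J_{k-1}$. Assume the claim for $i+1$. Then $h\equiv Q_0+P_{i+1}h_1$ modulo $J_i+\mathfrak m^M$, where $Q_0$ obeys the degree bound for $i+1$. Repeat with $h_1$, for $N=\lceil M/(TD_{i+1})\rceil$ rounds in total. Since $P_{i+1}^N\in J_i+\mathfrak m^M$, we obtain
$$h\equiv\sum_{a<N}Q_aP_{i+1}^a.$$
The degree has grown by at most $(N-1)D_{i+1}\le M/T$, which proves the claim.

Take $i=0$, and let $T$ be a small power of $M$. Then polynomials of degree at most $D\le\min(M,CM^{1-1/C})$ map onto $\mathcal O/\mathfrak m^M$, for every positive $u$.

**Step 4: conditioning.** Parametrize $Z$ near $0$ by $v\in\mathbb C^{k-1}$:
$$s_i=\log(1+u_kv_i)\quad(i<k),\qquad s_k=\log\Big(1-\sum_{i<k}u_iv_i\Big).$$
Let $\mathsf J(u)$ send the coefficients of $P$ to the derivatives of $P(s(v))$ at $0$ of order less than $M$. Its entries are integer polynomials in $u$. The polynomial $\det(\mathsf J\mathsf J^T)$ has degree and bit size $M^{O_k(1)}$. By Step 3, it is positive on the open simplex.

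Rescale the smaller simplex $\{u_i\ge1/\lceil2k/\tau\rceil\}$ to the standard one, clear denominators, and apply [JP10]. This gives $\det(\mathsf J\mathsf J^T)\ge\tau^{M^{O_k(1)}}$. The entries of $\mathsf J$ are at most $2^{\mathrm{poly}(M)}$, so its pseudoinverse has norm at most $\tau^{-M^{O_k(1)}}$.

Let $P$ be the minimum-norm polynomial whose derivatives match those of $f(s(v))$. It is real, and $|P|_1\le|f|_1\tau^{-M^{O_k(1)}}$.

Given $s$ as in the lemma, subtract $\log\sum_iu_ie^{s_i}$ from every coordinate. This moves each coordinate by at most $2t^M$ and gives a point $s(v)\in Z$ with $\|v\|_\infty\le4t/\tau$. On the polydisc of radius $1/2$, the function $(P-f)(s(v))$ is bounded by $|P|_1+|f|_1$ and vanishes to order $M$. The Schwarz lemma and the mean value theorem now give
$$|P(s)-f(s)|\le(|P|_1+|f|_1)\big((8t/\tau)^M+2Mt^M\big).$$
Enlarging $C$ completes the proof. ∎

### B.2 Proof of Lemma 2

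Choose $i\in\{0,\dots,j-1\}$ uniformly. Contract the first $i$ modes of $v$ with independent standard Gaussian vectors to get $v_i$. Contract all modes of $v_i$ except the first with a standard Gaussian tensor, and normalize the resulting vector.

Call $v_i$ *visible* if $\|v_i(a,\cdot)\|\ge(\delta/8)\|v_i\|$. In that case, consider the output before normalization. Its inner product with $a$ is at least $(\delta/8)\|v_i\|$ with probability at least $0.15$. Its norm exceeds $4\|v_i\|$ with probability at most $1/16$. So we succeed with constant probability.

Suppose $v_i$ is not visible, and write the next Gaussian vector as $ga+g^\perp$. The event $g\in[8/\delta,16/\delta]$ has probability $\exp(-O(1/\delta^2))$. Given this event:

- $\|v_{i+1}\|\le2\|v_i\|+\|v_i(g^\perp,\cdot)\|\le4\|v_i\|$ with probability at least $3/4$;
- $|v_{i+1}(a,\dots,a)|\ge(8/\delta)|v_i(a,\dots,a)|$ with probability at least $1/2$, by the symmetry of $g^\perp$.

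When both hold, the ratio $|v_i(a,\dots,a)|/\|v_i\|$ grows by a factor of at least $2/\delta$. It starts at $\delta^j$ or more and never exceeds one, so it cannot grow in this way $j$ times in a row. Hence some $v_i$ with $i<j$ is visible with probability $\exp(-O(j/\delta^2))$. We choose that $i$ with probability $1/j$. ∎

## Appendix C: The Hard Activation

### Proof of Lemma 3

**Formal construction.** Temporarily treat $\kappa$ as an indeterminate, keeping $\lambda$ fixed. We seek $v=(a,b)=\sum_{i=1}^K\kappa^i(a_i,b_i)$, with polynomial coefficients $a_i(\zeta,X)$ and $b_i(\zeta,X,Y)$. Suppressing $\zeta$, we require the following modulo $\kappa^{K+1}$:
$$g(X+a)=g_0(X+a)\,X,\tag{3}$$
$$\varrho:=g_0(X+a)\,\frac{\gamma(Z+v)}{\gamma(Z)}\,\det(I+\nabla_Zv)\quad\text{is }\omega\text{-invariant}.\tag{4}$$

Since $g=x+O(\kappa)$ and $g_0=1+O(\kappa^2)$, equation (3) determines the $a_i$ recursively. For any choice of $b$, a change of variables then gives
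$$\mathbb E_Z[X\varrho]\equiv\mathbb E_xg=0.\tag{5}$$
The change of variables is valid coefficient by coefficient. Indeed, if $f$ is a polynomial times $\gamma$, the $\kappa$-derivative of $f(Z+v)\det(I+\nabla v)$ is a divergence.

Suppose $b_1,\dots,b_{i-1}$ are chosen. The coefficient of $\kappa^i$ in $\varrho$ is
$$e_i+\mathrm{div}_Yb_i-\langle Y,b_i\rangle,$$
where $e_i$ is a known polynomial. By (5), $\bar e=\mathbb E_Ye_i$ has no Hermite component of degree one in $X$. Write $\bar e_l$ for its component of degree $l$, and put
$$h=\sum_{l\ne1}\frac{\bar e_l}{1+2(-1/2)^l},\qquad I_i=h(X)+h\Big(\frac{-X+\sqrt3Y}{2}\Big)+h\Big(\frac{-X-\sqrt3Y}{2}\Big).$$
The denominators are at least $3/4$. This is where three preimages are used: with two, the denominators would be $1+(-1)^l$.

The polynomial $I_i$ is $\omega$-invariant, and $\mathbb E_YI_i=\bar e$. So the Hermite expansion in $Y$ gives a polynomial $\psi$ with
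$$\Delta_Y\psi-\langle Y,\nabla_Y\psi\rangle=I_i-e_i.$$
Taking $b_i=\nabla_Y\psi$ establishes (4) at order $i$.

**Size.** The coefficient of $\kappa^i$ has degree at most $2i$ in $g_0$ and at most $2i+1$ in $g$. By induction, $\deg a_i\le2i+1$, $\deg e_i\le4i$ and $\deg b_i\le4i-1$. So every polynomial above has at most $B$ monomials. The coefficients are rational and can be computed in time $\mathrm{poly}(d)$.

Each $v_i=(a_i,b_i)$ is the image, under a linear map of norm at most $B$, of a sum of at most $B$ products. Each product has a coefficient bounded by $B$. Its factors are entries of earlier $v_{i'}$ or their derivatives, with indices summing to at most $i$.

For one sufficiently large $B$, induction now gives $|v_i|_1\le B^{2i-1}$. Indeed, under the inductive hypothesis, every such product of earlier norms is at most $B^{2i-2}$.

**The actual map.** For $\|(\zeta,Z)\|\le2m$ and complex $|\kappa|\le1/B$, both $v$ and its gradient are at most $B|\kappa|$. After enlarging $B$, the expressions in (3) and (4) are bounded by $B$ there. Now substitute $\kappa=\lambda^4$. By Cauchy's estimates, (3) and (4) hold on this ball up to
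$$B(B\kappa)^{K+1}\le\lambda^{2K}.$$

Let $\chi$ be a piecewise polynomial $C^2$ cutoff that equals one on the ball of radius $m$ and zero outside radius $2m$. Set $\Psi_\zeta(Z)=Z+\chi v$. This is a diffeomorphism with property 1.

Pull $(\tilde p_\mu-g_0)\gamma$ back through $\Psi$. On the ball of radius $m$, its density with respect to $\gamma$ is
$$\zeta\langle\mu,X\rangle\Big(1+\sum_{i=1}^K\kappa^iI_i\Big)+O(B\lambda^{2K}).$$
The factor in parentheses is $\omega$-invariant, and $X$ sums to zero over each orbit. So the main term vanishes under $\Pi$. The remainder and the Gaussian tail together contribute at most $\lambda^{K+1}$, which is property 2. ∎
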